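\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{center}
{\LARGE\bf Sampling from Convex Slices in Nearly Linear\\[5pt]
Memory and Quasi-Polynomial Time}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} To sample from a slice that is much longer in some
directions than in others, one must adapt to its shape. The usual way is to
store a dense matrix. Neal asked whether multivariate slice sampling could do
without such matrices, as the conjugate gradient method does in optimization.
I show that for convex slices no matrix need be stored, if quasi-polynomial
time is allowed. Let a convex set in $\R^n$ be given by a membership test, and
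lie between known concentric balls with radii in the ratio $R$. Write
$L=\log(nR/\epsilon)$. Then a point can be drawn from the uniform distribution
on the set, with error $\epsilon$, using $nL^{O(1)}$ bits of working memory and
$\exp(O(\log^8(nL)))$ time. The procedure must be able to read its random bits
more than once, and these bits are not counted as memory. Earlier guarantees
for general convex sets need either order $n^2$ memory or a time that grows as
a power of $R$. The method stores a few points, from which a full
preconditioner is recomputed whenever it is needed. These points are found by
minimizing randomly tilted convex functions, and are analysed by means of a
determinantal process. The same memory suffices for estimating volumes, and for
sampling from densities that have convex slices and a known approximate mode.
The exponents are too large for practical use.

\section{Introduction}\label{sec-intro}

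A slice sampler for a density $f$ on $\R^n$ picks a height $y$ under the
density at the current point, and then moves within the slice
$S=\{x: f(x)\ge y\}$. When the variables are strongly dependent, the slice is
thin in some unknown directions and long in others, and moves that ignore this
must be tiny. Neal (2000, Section~5.2) proposed learning the shape from
rejected trial points, using Gaussian `crumbs' with adaptively chosen
covariance matrices. He noted that explicit operations on these matrices would
have to be avoided in high dimensions, pointed to conjugate gradients as a
model, and left the matter for further research.

Since then, samplers with guarantees for general convex sets have been of two
kinds. Some hold only a few vectors, and take a time that grows as a power of
the ratio of the largest scale to the smallest. Others take a time that grows
only as a power of the logarithm of this ratio, and hold an $n\times n$ matrix.
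One might well think this choice is forced, since it takes order $n^2$ numbers
to describe even an ellipsoid. In this paper, I show that it is not. A black
box that gives the same answer whenever it is asked the same question can serve
as the store for a description of its own shape.

The model of computation is as follows. All writable memory is counted in bits,
including scratch space and the point being tested. A call of the black box
counts as one step. The procedure also has a read-only tape of independent
random bits, unrelated to the target, any part of which it may read again. This
tape is not counted as memory. It idealizes a random number generator that can
be restarted from a seed. Let $B$ be the unit ball, let $n\ge2$, $R\ge1$ and
$0<\epsilon\le1/2$, and put $L=\lceil\log_2(nR/\epsilon)\rceil$. I say that a
procedure samples from a distribution \emph{with error $\epsilon$} if its
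output is within distance $\epsilon$ of a random point whose distribution is
within $\epsilon$ of the one desired, in total variation.

\begin{theorem}\label{thm-main}
There is an absolute constant $c$ for which the following holds in this model.
Suppose we are given $R$, $\epsilon$, a number $\beta\in[1/\log_2n,\,1]$, and a
membership test for a convex set $S\subset\R^n$ with $B\subset S\subset RB$.
Then we can sample uniformly from $S$, with error $\epsilon$, using at most
\[
  n^{1+\beta}L^c \ \mbox{ bits of memory}
  \qquad\mbox{and}\qquad
  (nL)^{c\,\beta^{-5}\log^2L} \ \mbox{ steps.}
\]
In particular, $\beta=1/\log_2n$ gives $2nL^c$ bits and
$\exp(O(\log^8(nL)))$ steps.
\end{theorem}

\begin{theorem}\label{thm-dens}
With memory and time bounds of the same form, the time being multiplied by a
fixed power of $1/\epsilon$, we can also do the following.
\begin{enumerate}
\item[a)] Estimate the volume of such a set $S$ within a factor $1\pm\epsilon$,
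with probability at least $1-\epsilon$.
\item[b)] Sample with error $\epsilon$ from the distribution with density
proportional to $f$, given a test for whether $f(x)\ge y$. Here we assume that
all slices of $f$ are convex, that $f(0)=1$, that $f\ge\frac12\sup f$ on $B$,
and that the probability outside $RB$ is at most $\epsilon/2$.
\end{enumerate}
\end{theorem}

Part (b) covers log-concave densities with a known mode. For example, if the
Hessian of $-\log f$ lies between $I$ and $\kappa I$, then after shifting and
rescaling, $L=O(\log(n\kappa/\epsilon))$.

Holding a single point takes order $nL$ bits, so the smallest memory bound above is
optimal apart from powers of $L$. The theorems improve on earlier bounds only
when the scales differ enormously. If $R=\exp(n^a)$ for a small constant $a$,
and $\epsilon$ is fixed, they give memory $n^{1+O(a)}$ and quasi-polynomial
time, whereas the bounds for samplers without a matrix are exponential in $n^a$.

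I review earlier work in Section~\ref{sec-earlier}, and explain the main idea
in Section~\ref{sec-idea}. The procedure is described in
Section~\ref{sec-proc}, shown to be correct in Section~\ref{sec-correct}, and
its cost is found in Section~\ref{sec-cost}. Theorem~\ref{thm-dens} is deduced
in Section~\ref{sec-dens}. Section~\ref{sec-disc} discusses what remains to be
done.

\section{Samplers with and without a stored matrix}\label{sec-earlier}

Dyer, Frieze, and Kannan (1991) showed that one can sample from a convex set in
polynomial time. Their method and its successors first `round' the set, by
finding a linear map, or preconditioner, after which it is not far from a ball.
Liu, Peng, Stepin, and Tang (2026) have recently shown that rounding to
near-isotropic position takes $n^3$ membership tests, apart from logarithmic
factors. All these methods store the map.

Without rounding, hit-and-run mixes from a warm start in about $n^2R^2$ steps
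(Lov\'asz and Vempala 2006). Reflecting off the boundary suppresses the random
walk, and the bound of Liu, \emph{et al} for this is at most about $n^2R$
tests. Within the crumb framework, Thompson and Neal (2010a,b) developed
methods that adapt using gradients at rejected points. Preconditioners that
treat only a limited number of directions specially are cheaper than dense ones
(eg, Hird and Livingstone 2026), but cannot describe a general shape. For
Gaussian distributions there are true conjugate gradient samplers (Parker and
Fox 2012), which depend on the gradient being exactly linear.

Memory has been studied more closely in optimization, following a question of
Woodworth and Srebro (2019). Marsden, Sharan, Sidford, and Valiant (2022)
showed that nearly linear memory increases the number of queries by at least a
power of $n$. Menart, Nikolov, and Shamir (2026) give stronger bounds of this
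sort. For finding a point in a convex set with a separation oracle, Blanchard,
Zhang, and Jaillet (2023) use about $n^{1+\beta}L$ bits and
$(nL)^{O(n^{1-\beta})}$ queries. Blanchard (2024) and Yu and Blanchard (2026)
show that with little memory that problem really is expensive, exponentially so
at high accuracy. These lower bounds do not conflict with
Theorem~\ref{thm-main}. There, no point of the set is supplied, and the oracle
picks which separating hyperplane to reveal. Here we start inside a fixed set,
and can locate its boundary as precisely as we like.

Several tools used below are standard, and are credited where they appear. One
step in the analysis, that reweighting an independent sample by a determinant
plants a determinantal sample within it, is related to the volume-rescaled
sampling of Derezi\'nski, Warmuth, and Hsu (2019).

\section{The idea of recomputing a preconditioner}\label{sec-idea}

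Suppose the set is symmetric, and so is the unit ball of a norm $F$. Any
gradient $y$ of $F$ satisfies $|y\cdot u|\le F(u)$ for all $u$. I will call
such a vector a \emph{normal}. For a well-chosen collection of not many more
than $n$ normals, the matrix $M=\sum yy^T$ is a good preconditioner. We need
not store the normals if we can remember where they were found, and we can do
linear algebra with $M$ in little memory if its entries can be recomputed. But
remembering $n$ arbitrary points is as costly as storing $M$.

Points taken from the random tape cost almost nothing to remember, since an
address will do. Unfortunately, they reveal little. Think of a box in unknown
orientation, with each width much larger than the one before. The gradient of
$F$ at a random point nearly always belongs to the closest pair of faces. To
see the next pair, we need a point that is almost exactly orthogonal to the
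first normal, and so on. Each normal then has to be recomputed from all the
earlier ones, and the cost grows exponentially with the number of scales.

The remedy is to store one \emph{base point}, $b$, and to look at the points
$b+p_i$, where the offsets $p_i$ come from the tape. For the box, there are
base points at which faces of all the different widths compete on equal terms,
so that each is seen for a fair share of the offsets. The $n$ numbers in $b$
then give access to $n$ normals. For a general norm, we will find $b$ by
minimizing
\[
  \frac1m\sum_{i=1}^m F(x+p_i)\ -\ w\cdot x ,
\]
with a small quadratic term added. At the minimum, the normals must average to
about $w$, and we make $w$ random so that no direction can be neglected.

This minimization is itself badly conditioned. However, we will ask a base point
to deal only with the thinnest scales, within a factor of a small power of $R$.
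It can then be found by a recursive call in which $R$ is replaced by at most
$\sqrt R$. Removing these scales reduces the logarithm of the remaining ratio
of scales by a fixed fraction. Both the recursion and the nesting of
recomputations therefore have a depth that grows like $\log\log R$.

\section{A sampling procedure that uses little memory}\label{sec-proc}

\subsection{Conventions}\label{sub-conv}

The following quantities are fixed by the original problem, and keep their
values in recursive calls:
\[
  P=c_1L^8,\qquad k=\lceil n^\beta\rceil,\qquad
  J=\lceil\log_2(2+1/\beta)\rceil,\qquad Q=(2nP)^{400c_0\,24^J}.
\]
Here $c_0$ is a sufficiently large absolute constant, and $c_1$ is a
sufficiently large one chosen after it. I write $\poly$ for any quantity
bounded by $(nP)^C$, with $C$ an absolute constant not depending on $c_0$ or
$c_1$. A recursive call may have dimension less than $n$. I describe every call
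as if its dimension were $n$, since the bounds hold for smaller dimensions too.

Random real numbers are regarded as exact, with the procedure reading their
leading bits from the tape. Each random choice uses a fresh part of the tape,
except when an earlier computation is being repeated. Coordinates are computed
to $O(P)$ bits, always by the same deterministic rule, so a repeated
computation gives an identical result.

Recursive calls have slightly inexact membership tests. A deterministic test
for $S$ has \emph{tolerance} $e$ if it is right for points in $(1-e)S$ and for
points outside $(1+e)S$. We will see in Section~\ref{sec-cost} that all
tolerances, and all errors in evaluating norms, are at most $2^{-P/2}$. I call
errors and probabilities of size $2^{-\Omega(P)}$ \emph{negligible}. The scales
with which they are compared are never smaller than $2^{-O(L)}$.

\subsection{Four tools}\label{sub-tools}

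\paragraph{Walking in a rounded set.}
If $B\subset S\subset R'B$, we can sample from $S$ with negligible error in
$(nPR')^{O(1)}$ steps and $O(nP)$ bits. Let $\|x\|_S$ be the gauge of $S$,
found by bisection, and let $h(x)=\exp(-2n(\|x\|_S-1)_+)$. Then $\log h$ is
concave and $2n$-Lipschitz, and $\int h\le2\,\mathrm{vol}(S)$. Applegate and
Kannan (1991) show that for such a function, the Metropolis walk on a lattice
of spacing about $1/(4n^2)$ in $[-R',R']^n$ comes within $e$ of equilibrium in
a number of steps polynomial in $n$, $R'$, and $\log(1/e)$. The walk stores one
lattice point. When it ends at $z$, we draw $x$ uniformly from the cell centred
at $z$, and accept with probability $1/(2h(z))$ if $x\in S$. At equilibrium,
accepted points are uniform on $S$, and the acceptance rate exceeds $1/7$. The
tolerance of the test alters each decision with negligible probability.

\paragraph{Whitening a matrix that is not stored.}
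Let $M$ be positive definite, with dyadic entries of $O(P)$ bits that can be
recomputed on demand. Let $M_j$ be its leading $j\times j$ block, with
$\det M_0=1$. The upper triangular matrix with entries
\[
  T_{ij}\ =\ (\operatorname{adj}M_j)_{ij}\,\big/\sqrt{\det M_j\,\det M_{j-1}},
  \qquad i\le j,
\]
satisfies $T^TMT=I$. I call it the \emph{whitening} of $M$. Any minor of $M$,
and hence any entry of $T$, can be found with $\poly$ steps and requests for
entries, in $O(nP)$ bits. To do this, scale the entries to be integers. Modulo
a prime larger than $n$, find the traces of the first $n$ powers of the
submatrix by repeatedly applying it to each coordinate vector, and obtain the
determinant from Newton's identities. This needs only $O(n)$ residues at a
time. The determinant has $O(nP)$ bits, so it can be built up by Chinese
remaindering from $O(nP)$ small primes. This use of matrix-vector products over
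finite fields is in the spirit of Wiedemann (1986).

\paragraph{Finding a normal.}
Let $F$ be a norm with $|x|/R_0\le F(x)\le|x|$, and let $R_0$ and $|z|$ be at
most $2^{O(L)}$. Following Lee, Sidford, and Vempala (2018), draw $z'$
uniformly from a cube of side $2^{-P/8}$ centred at $z$, and let $y$ be the
vector of forward difference quotients at $z'$, with step $h=2^{-P/4}$. By
convexity, the $l$'th quotient lies between $\partial_lF(z')$ and
$\partial_lF(z'+he_l)$, apart from evaluation error. These two have
expectations differing by at most $2\cdot2^{-P/8}$. So, except with negligible
probability, $|y-\nabla F(z')|\le2^{-P/16}$. Since $\nabla F(z')\cdot v\le F(v)$
for all $v$, with equality at $z'$, we then have
\begin{equation}\label{eq-normal}
  |y\cdot v|\ \le\ F(v)+2^{-P/16}|v|\ \le\ 2F(v)\ \mbox{ for all $v$},
  \qquad y\cdot z\ \ge\ F(z)-\mbox{negligible}.
\end{equation}
I call the dyadic vector $y$ the \emph{normal found at $z$}.

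\paragraph{Minimizing by sampling.}
Let $\Psi$ be convex on $\R^s$, with bounded level sets. Given a point $x$ and
a slack $e>0$, sample uniformly from $\{\Psi\le\Psi(x)+e\}$, and move to the
new point if it is better. This is the pure adaptive search of Patel, Smith,
and Zabinsky (1988). Shrinking the level set towards a minimizer by the factor
$1-1/(2s)$ leaves at least half its volume. Hence, with probability at least
$1/2$, the gap $\Delta=\Psi(x)-\min\Psi$ becomes at most
$(1-1/(2s))(\Delta+e)$. If initially $\Delta/e\le2^{O(L)}$, then after $O(sP)$
steps $\Delta\le3se$, except with negligible probability.

\subsection{Sampling, given a way of rounding}\label{sub-sample}

The procedure \textsc{Round}, described next, takes a norm $F$ with
$|x|/R_0\le F(x)\le|x|$. It returns a short record from which we can recompute
the entries of a matrix $T$ such that
\begin{equation}\label{eq-round}
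  |x|/\poly\ \le\ F(Tx)\ \le\ Q\,|x| \qquad\mbox{for all $x$}.
\end{equation}
The procedure \textsc{Sample} of Figure~\ref{fig-sample} uses it to work
outwards through the sets $S_j=S\cap2^jB$, maintaining a point that is well
inside the current set.

\begin{figure}[ht]
\hrule\medskip
Input: a test for $S$, and $R$ such that $B\subset S\subset RB$.
\begin{enumerate}\itemsep0pt
\item If $R\le Q$, return a point found by walking in $S$.
\item Set $x\leftarrow0$. For $j=0,\ldots,\lceil\log_2R\rceil-1$:
  \begin{enumerate}\itemsep0pt
  \item[a)] Apply \textsc{Round} to a suitable multiple of the norm whose unit
  ball is $C=(S_j-x)\cap(x-S_j)$, obtaining $T$.
  \item[b)] Draw $P$ points of $S_{j+1}$, one at a time, by walking in
  $T^{-1}(S_{j+1}-x)$. Then replace $x$ by their average.
  \end{enumerate}
\item Return the last point drawn.
\end{enumerate}
\hrule
\caption{The procedure \textsc{Sample}.}\label{fig-sample}
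\end{figure}

To see that this works, let $\theta=1/(2n(n+1)P)$. I claim that at stage $j$ we
have $x+\theta(S_j-S_j)\subset S_j$. This is clear for $j=0$. Since
$S_{j+1}\subset2S_j$ and $0\in S_j$, the claim gives
\[
  2\theta B\ \subset\ C\ \subset\ S_{j+1}-x\ \subset\ 2(S_j-S_j)\ \subset\
  (2/\theta)\,C .
\]
So \textsc{Round} is called with $R_0\le R\cdot\poly$, and by
(\ref{eq-round}) the walk in step (b) takes place between balls whose radii
have ratio at most $Q\cdot\poly$. Now let $K=S_{j+1}$ have centroid $z$, so
that $K-K\subset(n+1)(K-z)$. With probability at least $1/2$, a uniform point
$v$ of $K$ lies in $z+(1-1/(2n))(K-z)$, in which case
$v+(K-K)/(2n(n+1))\subset K$. Except with negligible probability, at least one
of the $P$ points is like this, and their average then satisfies the claim at
stage $j+1$.

\subsection{Rounding by sweeps, passes, and trials}\label{sub-round}

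For the analysis only, fix a matrix $H$ with $F(u)^2\le u^THu\le nF(u)^2$, which
exists by the theorem of John (1948). \textsc{Round} maintains a number $\rho$
and an implicit matrix
\[
  M\ =\ I/R_0^2\ +\ \sum yy^T ,\qquad\mbox{with}\quad H\preceq\rho^2M ,
\]
where the sum is over the normals collected so far. We take $R_0$ and $\rho^2$
to be powers of two. A \emph{sweep} reduces $\rho$. It consists of $J$
\emph{passes}, each of which leaves fewer directions standing in the way of
this reduction. A pass consists of \emph{trials}, each of which produces one
base point. The details are in Figures~\ref{fig-round} and~\ref{fig-trial}.

\begin{figure}[ht]
\hrule\medskip
Start with no normals, and with $nR_0^2\le\rho^2<2nR_0^2$.
While $\rho>Q$, do a sweep:
\begin{enumerate}\itemsep0pt
\item Let $\alpha_*$ be the smallest power of two with
$\alpha_*^{24^{J-1}}\ge\rho^{-1/400}$. Set $s$ to the dimension.
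\item For $j=0,\ldots,J-1$, as long as $s>0$, do a pass:
  \begin{enumerate}\itemsep0pt
  \item[a)] Set $\alpha\leftarrow\alpha_*^{24^{J-1-j}}$,\ \
  $d\leftarrow\lfloor s^2/(nk)\rfloor+1$,\ \ and $N\leftarrow\alpha\rho^2M$.
  Let $T$ be the whitening of $M$.
  \item[b)] Do trials. Retain a trial if it keeps at least $d/2160$ normals.
  Otherwise, discard it and undo its changes to $N$. Stop when $10^4P$
  trials in succession have been discarded.
  \item[c)] Add the normals kept by retained trials to $M$. Set
  $s\leftarrow d-1$.
  \end{enumerate}
\item Set $\rho^2\leftarrow\alpha_*\rho^2$.
\end{enumerate}
The result is the whitening of the final $M$.
\medskip\hrule
\caption{The procedure \textsc{Round}. None of the matrices is stored.}
\label{fig-round}
\end{figure}

\begin{figure}[ht]
\hrule\medskip
\begin{enumerate}\itemsep2pt
\item Take from the tape an $n\times s$ matrix $\Gamma$ of independent Gaussians
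with mean zero and standard deviation $1/(2n)$. Give up if its Frobenius norm
exceeds one. For $x\in\R^s$, let
\[ \phi(x)=F(T\Gamma x/\rho),\qquad \phi_+(x)=\phi(x)+\alpha^2|x| . \]
\item Let $\Sigma$ be the average of $xx^T$ over $144s^4$ points drawn from
$\{\phi_+\le1\}$ by \textsc{Sample}, and let $U$ be its whitening. (The points
are recomputed when needed.) Put $w=U\zeta$, with $\zeta$ uniform on
$[-1/(16s^2),\,1/(16s^2)]^s$. Give up if $\Sigma$ is singular, if an entry of
$U$ exceeds $8s$ in size, or if $|w|>1$.
\item Take from the tape standard Gaussian vectors $p_i$ and $\xi_i$ in $\R^s$,
for $i=1,\ldots,m$, where $m$ is a large constant times $s^6$. Give up if any
is longer than $nP$. Using \textsc{Sample}, find a base point $b$ that comes
within $\alpha^{73}$ of the minimum value of
\[ \Psi(x)\ =\ \frac1m\sum_{i=1}^m\phi(x+p_i)\ +\ \frac{\alpha^4}{2}|x|^2
   \ -\ w\cdot x . \]
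\item Let $\delta=\alpha^9$ and $p_i'=\sqrt{1-\delta^2}\,p_i+\delta\xi_i$. For
$i=1,\ldots,m$, let $y_i$ be the normal found at $T\Gamma(b+p_i')/\rho$. If
$\det(N+\alpha^{-22}y_iy_i^T)\ge2\det N$, keep $y_i$, and add
$\alpha^{-22}y_iy_i^T$ to $N$.
\end{enumerate}
\hrule
\caption{A trial. Its record consists of $b$, an address on the tape, and the
indexes of the normals kept. A trial that gives up keeps none.}
\label{fig-trial}
\end{figure}

The choice of $Q$ ensures that in every pass
\begin{equation}\label{eq-alpha}
  \rho^{-1/400}\ \le\ \alpha\ \le\ (nP)^{-c_0}.
\end{equation}
I will often use the upper bound to absorb a factor $\poly$ into $1/\alpha$.

We must check that the recursive calls are easier than the original. Since
$H\preceq\rho^2M$, we have $\phi(x)\le|x|$, so the set in step~2 lies between
balls of radii $1/2$ and $\alpha^{-2}$. In step~3, we minimize by sampling,
starting at zero, with slack $\alpha^{74}$. We have $\Psi(0)\le nP$ and
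$\Psi(x)\ge\alpha^4|x|^2/2-|x|$, so all the level sets used lie in
$\alpha^{-5}B$. On twice this ball $\Psi$ is $\alpha^{-2}$-Lipschitz, so each
level set contains the ball of radius $\alpha^{76}$ around the current point.
The ratio of radii in any recursive call is therefore at most
$\alpha^{-82}\le\rho^{1/4}$. \textsc{Round} is used only when $R>Q$, and then
$\rho\le R\cdot\poly\le R^2$. So this ratio is at most $\sqrt R$, and we may
assume by induction that the recursive calls work.

\section{Correctness of the rounding procedure}\label{sec-correct}

We need to show that a trial is likely to find many new normals, as long as
many are needed. The random tilt will ensure that there is curvature in the
directions of interest, on average over the offsets. The difficulty is that all
this curvature might lie in a region that a random offset almost never hits.
I will show first that a point chosen in proportion to the curvature does lead
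to a useful gradient, and then that minimization causes some of the offsets to
be chosen in just this way.

\subsection{Gradients near a point of high curvature}

\begin{lemma}\label{lem-near}
Let $\psi$ be a smooth, convex, $1$-Lipschitz function on $\R^s$ with bounded
Hessian. Let $p$ and $\xi$ be independent standard Gaussian vectors, and let
$p'=\sqrt{1-\delta^2}\,p+\delta\xi$, with $0<\delta<1$. For any point $x$, unit
vector $u$, and $\tau>0$,
\[
  \E\big[\,\partial_u^2\psi(x+p)\ \mathbf 1\{|\partial_u\psi(x+p')|\ge\tau\}\big]
  \ \ge\ \tfrac14\,\E\big[\partial_u^2\psi(x+p)\big]\ -\ \tau\ -\
  3(\delta\sqrt s)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $p=v+tu$ and $p'=v'+t'u$, with $v$ and $v'$ orthogonal to $u$. The pair
$(v,v')$ is exchangeable, and is independent of $(t,t')$. The function
$g_v(t)=\partial_u\psi(x+v+tu)$ is non-decreasing, with values in $[-1,1]$. Let
$a(v)=\inf\{t:g_v(t)\ge\tau\}$, which may be $\pm\infty$. Let
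\[
  \mu(v)\ =\ \E_t\big[g_v'(t)\,\mathbf 1\{t\ge a(v)\}\big]
        \ =\ \E_t\big[\,t\,(g_v(t)-\tau)_+\big],
\]
where the second form comes from Gaussian integration by parts.

If $t'\ge t\ge a(v)\ge a(v')$, then $g_{v'}(t')\ge\tau$. Given $t$, the
probability that $t'\ge t$ is at least $1/2-\delta|t|$. Also,
$\E_t[|t|g_v'(t)]\le1$, since $g_v$ has total variation at most two. Points
with $g_v(t)\ge\tau$ therefore contribute at least
\[
  \tfrac12\,\E\big[\mu(v)\,\mathbf 1\{a(v')\le a(v)\}\big]-\delta
  \ \ \ge\ \
  \tfrac14\,\E\mu(v)-\tfrac14\,\E|\mu(v)-\mu(v')|-\delta
\]
to the left side of the lemma. The inequality follows on exchanging $v$ and
$v'$, since at least one of $a(v')\le a(v)$ and $a(v)\le a(v')$ holds.

To bound the middle term, rotate $v$ into $v'$ through an angle
$\arcsin\delta\le2\delta$. Along the way, position and velocity are independent
standard Gaussians in $u^\perp$. Hence
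\[
  \E|g_v(t)-g_{v'}(t)|\ \le\ 2\delta\,\E\big[\tr\nabla^2\psi(x+p)\big]
  \ =\ 2\delta\,\E\big[p\cdot\nabla\psi(x+p)\big]\ \le\ 2\delta\sqrt s .
\]
Since $|g_v-g_{v'}|\le2$, the Cauchy--Schwarz inequality gives
$\E|\mu(v)-\mu(v')|\le2(\delta\sqrt s)^{1/2}$.

The same argument, with $-u$ for $u$, applies to points with $g_v(t)\le-\tau$.
Points with $|g_v(t)|<\tau$ contribute less than $\tau$ to $\E[g_v'(t)]$,
because the Gaussian density is below $1/2$. Adding these bounds gives the
result.
\end{proof}

\subsection{What minimization does to the offsets}

Fix $\Gamma$ and $U$ in a trial. Let $\psi$ be the convolution of $\phi$ with a
Gaussian of standard deviation $2^{-P}$. It satisfies the conditions of
Lemma~\ref{lem-near}, it exceeds $\phi$ by a negligible amount, and
$\nabla\psi(z)\cdot x\le\phi(x)$ for all $z$ and $x$. Let $\hat x$ be the exact
minimizer of $\Psi$ with $\psi$ in place of $\phi$, and let
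$g_i=\nabla\psi(\hat x+p_i')$. In the next lemma, we ignore the possibility of
giving up in step~3.

\begin{lemma}\label{lem-base}
Suppose that
\begin{equation}\label{eq-U}
  |U^Tx|/(4s)\ \le\ \phi_+(x)\ \le\ 2\,|U^Tx|\qquad\mbox{for all $x$}.
\end{equation}
Let $V\subset\R^s$ be a fixed subspace of dimension $d\ge1$, on which
$\phi(u)\ge\alpha|u|$. With probability at least $4.3\times10^{-4}$, there is a
list of at least $d/1080$ of the $g_i$ such that the projection of each on $V$
is at distance at least $\alpha^4$ from the span of the projections of those
before it.
\end{lemma}

\begin{proof}
I will define an ideal experiment, compare the trial with it, and then analyse
the ideal experiment. Let $\omega=\alpha^4$ and $\eta=10^{-5}$.

\medskip\noindent\emph{The ideal experiment.} For a standard Gaussian $p$, let
\[
  G(x)=\E\,\nabla\psi(x+p)+\omega x,\qquad
  A(x)=\E\,\nabla^2\psi(x+p)+\omega I .
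\]
The map $G$ is a diffeomorphism with derivative $A$. If $q$ is the density of
$w$, then $x=G^{-1}(w)$ has density $q(G(x))\det A(x)$.

A \emph{label} is a pair $e=(p,l)$, where $l\in\{1,\ldots,s\}$ and $p$ is
either a point of $\R^s$ or the symbol $*$. Let $\lambda$ be the measure on
labels that is counting measure on $l$, and on $p$ is the standard Gaussian
plus a unit mass at $*$. Let $\nu_x(p,l)$ be column $l$ of
$(\nabla^2\psi(x+p))^{1/2}$, and let $\nu_x(*,l)$ be column $l$ of
$\sqrt\omega\,I$. Then $A(x)=\int\nu_x\nu_x^T\,d\lambda$, and the Cauchy--Binet
formula gives
\[
  \det A(x)=\int D_x\,d\lambda^s,\qquad\mbox{where}\quad
  D_x(e_1,\ldots,e_s)=\det\big(\nu_x(e_1),\ldots,\nu_x(e_s)\big)^2/\,s!\,.
\]
In the ideal experiment we set $x=G^{-1}(w)$, and draw $s$ labels with density
$D_x/\det A(x)$. The joint density of $x$ and the labels is thus $q(G(x))D_x$.
Each offset $p\ne*$ in a label is then independently perturbed to $p'$, as in
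Lemma~\ref{lem-near}.

\medskip\noindent\emph{Comparison with the trial.} Define $\hat G$, $\hat A$,
and $\hat\lambda$ in the same way, with the Gaussian replaced by masses $1/m$
at $p_1,\ldots,p_m$. Then $\hat x=\hat G^{-1}(w)$. For the analysis, draw $s$
labels here too, so that given the offsets, $\hat x$ and the labels have
density $q(\hat G(x))D_x$ with respect to $dx\,d\hat\lambda^s$.

Consider only outcomes in which no index $i$ is used in two labels. If $j$ of
the labels are not $*$, their indexes can be chosen in $m(m-1)\cdots(m-j+1)$
ways, each of weight $m^{-j}$. Integrating over the unused offsets, we find
that these outcomes have density at least
\[
  (1-s^2/m)\ \E\big[q(\hat G(x))\big]\ D_x
\]
with respect to $dx\,d\lambda^s$. Here the expectation is over the $m-j$ unused
offsets, which are independent standard Gaussians, with $x$ and the labels held
fixed.

By (\ref{eq-U}), $|U^{-1}\nabla\psi|\le2$ everywhere, and hence
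$\E|U^{-1}(\hat G(x)-G(x))|\le4s/m+2/\sqrt m$. In the ideal experiment,
$U^{-1}G(x)=\zeta$ is at distance at least $\eta/(16s^3)$ from the boundary of
its cube, except with probability $\eta$. For such $x$, Markov's inequality
gives $\E[q(\hat G(x))]\ge(1-\eta)q(G(x))$, if $m$ is a large enough multiple
of $s^6$. We may also suppose that $s^2/m\le\eta$. Offsets with distinct
indexes are perturbed independently. So if the desired list can be found among
the labels with some probability in the ideal experiment, it exists in the
trial with at least this probability less $3\eta$.

\medskip\noindent\emph{Curvature on $V$.} From now on, we work with the ideal
experiment. By (\ref{eq-U}), $|w\cdot x|\le\phi_+(x)/4$. The point $x$
minimizes $\E\psi(x+p)+\omega|x|^2/2-w\cdot x$, whose value at zero is at most
$2\sqrt s$. Since $\E\psi(x+p)\ge\phi(x)$ and
$\omega|x|^2/2\ge\alpha^2|x|-1/2$, it follows that $\phi_+(x)\le4\sqrt s$, and
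so $|U^Tx|\le16s^{3/2}$.

The derivative of $U^Tx$ with respect to $\zeta$ is the positive definite
matrix $U^TA^{-1}U$. Integrating each diagonal entry along the corresponding
coordinate of the cube gives $\E\tr(U^TA^{-1}U)\le256s^{9/2}$. With probability
at least $1/2$, therefore, $A\succeq UU^T/(512s^{9/2})$, and then
\begin{equation}\label{eq-curv}
  u^TAu\ \ge\ \phi(u)^2/\poly\ \ge\ \alpha^3|u|^2\qquad\mbox{for all $u\in V$}.
\end{equation}
Fix an $x$ for which this holds. Lemma~\ref{lem-near}, with $\tau=\alpha^4$ and
$\delta=\alpha^9$, shows that for unit vectors $u\in V$,
\begin{equation}\label{eq-fifth}
  \E\big[\partial_u^2\psi(x+p)\,\mathbf 1\{|\partial_u\psi(x+p')|\ge\alpha^4\}\big]
  \ \ge\ \tfrac14(u^TAu-\alpha^4)-4\alpha^4\ \ge\ \tfrac15\,u^TAu .
\end{equation}

\medskip\noindent\emph{Building the list.} Let $\nu=A^{-1/2}\nu_x$, so that
$\int\nu\nu^Td\lambda=I$. Let $\Pi_j$ project orthogonally to
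$\nu(e_1),\ldots,\nu(e_j)$. Writing the determinant as a product of successive
heights shows that, given the first $j$ labels, $e_{j+1}$ has density
$|\Pi_j\nu|^2/(s-j)$. This is the usual sequential description of a
determinantal process (Hough, Krishnapur, Peres, and Vir\'ag 2006). It follows
that $\Pi_j-\Pi_{j+1}$ has conditional mean $\Pi_j/(s-j)$, so
$\E\,\Pi_j=(1-j/s)I$.

Examine the labels in order. Let $V_j$ consist of the vectors in $V$ that are
orthogonal to all gradients listed after $j$ labels. If the next label is not
$*$, list its gradient $\nabla\psi(x+p')$ if the projection of this on $V_j$
has length at least $\alpha^4$. The list has the property required. Let
$Z\le d$ be its final length.

Given the first $j$ labels and their perturbations, let $r_j(e)$ be the
probability that label $e$ would be listed next. Let
$C_j=\int r_j\,\nu\nu^Td\lambda$, so that $0\preceq C_j\preceq I$. The next
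label is listed with probability $\tr(\Pi_jC_j)/(s-j)$. Let $\Theta_j$ project
on $A^{1/2}V_j$. By (\ref{eq-fifth}), $\tr(\Theta_jC_j)\ge(\dim V_j)/5\ge(d-Z)/5$.
On the other hand, splitting $C_j^{1/2}\Theta_j$ into
$C_j^{1/2}\Pi_j\Theta_j+C_j^{1/2}(I-\Pi_j)\Theta_j$ and taking Frobenius norms
gives
\[
  \tr(\Theta_jC_j)\ \le\ 2\tr(\Pi_jC_j)\ +\ 2\tr((I-\Pi_j)\Theta_0).
\]
The last trace has mean $jd/s$. So for each $j$ with $0\le j\le s/40$, label
$j+1$ is listed with probability at least $((d-\E Z)/10-d/40)/s$. There are at
least $s/40$ such $j$, and summing over them shows that $\E Z\ge d/540$. Since
$Z\le d$, we have $Z\ge d/1080$ with probability at least $1/1080$.

Altogether, the probability in the trial is at least
$1/2160-3\eta>4.3\times10^{-4}$.
\end{proof}

\subsection{The success of a trial}

Within a pass, it is convenient to change coordinates by $T/\rho$, marking the
transformed objects with a bar. Thus $\bar F(x)=F(Tx/\rho)$,
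$\bar H=T^THT/\rho^2\preceq I$, and $\bar y=T^Ty/\rho$. In these coordinates,
\[
  \bar N\ =\ \alpha I\ +\ \alpha^{-22}\sum\bar y\bar y^T ,
\]
with the sum being over normals kept during the pass. Assume for now that
\begin{equation}\label{eq-hyp}
  \mbox{at most $s$ eigenvalues of $\bar H$ exceed $\alpha^{24}$}.
\end{equation}
Let $\Pi$ project on the span of the top $s$ eigenvectors of $\bar H$. By
(\ref{eq-normal}), every normal satisfies
\begin{equation}\label{eq-ysize}
  |\bar y|\le2,\qquad |(I-\Pi)\bar y|\le2\alpha^{12}.
\end{equation}

\begin{lemma}\label{lem-trial}
Suppose (\ref{eq-hyp}) holds, and that $\bar H-\bar N$ has at least $d$
positive eigenvalues when a trial begins. Then the trial is retained with
probability at least $10^{-4}$.
\end{lemma}

\begin{proof}
Let $W$ be a subspace of dimension $d$ on which $\bar H-\bar N$ is positive
definite. For $u\in W$, we have
$\alpha|u|^2\le u^T\bar Nu\le u^T\bar Hu\le|u|^2$.

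By Markov's inequality, $\Gamma$ has Frobenius norm at most one with
probability at least $3/4$. The least singular value of an $s\times s$ standard
Gaussian matrix is below $t/\sqrt s$ with probability at most $2.35\,t$
(Sankar, Spielman, and Teng 2006). So with probability at least $1/2$, the
trial passes step~1 and $|\Pi\Gamma x|\ge|x|/(20n^{3/2})$ for all $x$. Fix such
a $\Gamma$. For $u\in W$, define $\tilde u\in\R^s$ by
$\Pi\Gamma\tilde u=\Pi u$. By (\ref{eq-hyp}),
\[
  |\tilde u|^2\ \ge\ (\Gamma\tilde u)^T\bar H\,(\Gamma\tilde u)\ \ge\
  (\Pi u)^T\bar H\,(\Pi u)\ \ge\ \alpha|u|^2/2 .
\]
The vectors $\tilde u$ therefore form a subspace $V$ of dimension $d$. Since
$|\tilde u|\le20n^{3/2}|u|$, we also have
$\phi(\tilde u)^2\ge\alpha|u|^2/(2n)\ge\alpha^2|\tilde u|^2$.

In coordinates where the uniform distribution on $\{\phi_+\le1\}$ has identity
covariance, this set lies between the balls of radii $1$ and $\sqrt{s(s+2)}$
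(Kannan, Lov\'asz, and Simonovits 1995). In these coordinates, with exactly
uniform points, the expected squared Frobenius norm of $\Sigma-I$ is at most
$9s^4/(144s^4)$. So with probability at least $1/2$, the eigenvalues of $\Sigma$
are in $[1/2,3/2]$. This implies (\ref{eq-U}), and hence also that the trial
passes step~2. Fix such a $U$. Lemma~\ref{lem-base} now applies.

Next, I show that the normals found agree with the gradients $g_i$. Strong
convexity of $\Psi$ gives $|b-\hat x|\le\alpha^{34}$. Write $z_i=\hat x+p_i'$
and $y_i^*=\Gamma^T\bar y_i$. From (\ref{eq-normal}) we get
$\psi(z_i+v)\ge\psi(z_i)+y_i^*\cdot v-\alpha^{33}$ whenever $|v|\le1$. Taking
$v=\pm he_l$, with $h=\alpha^{21}$ and $e_l$ a coordinate vector, gives
\[
  |(y_i^*-g_i)_l|\ \le\
  \partial_l\psi(z_i+he_l)-\partial_l\psi(z_i-he_l)+\alpha^{12}.
\]
Given $\hat x$ and $p_i$, the point $z_i$ is Gaussian with standard deviation
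$\delta$, so the right side has mean at most $2h/\delta+\alpha^{12}=3\alpha^{12}$.
Thus $|y_i^*-g_i|\le\alpha^{11}$ for all $i$, except with probability
$3ms\alpha\le10^{-5}$. Giving up in step~3 has negligible probability. So with
overall probability at least $10^{-4}$, these bounds hold and there is a list
as in Lemma~\ref{lem-base}, of some length $Z\ge d/1080$.

Suppose that in this situation the trial keeps $r$ normals, and let $u\in W$ be
orthogonal to all of them. Then $u^T\bar Nu\le|u|^2$ throughout the trial. A
normal that was not kept had $\bar y^T\bar N^{-1}\bar y<\alpha^{22}$ when it
was examined. By the Cauchy--Schwarz inequality,
$|\bar y_i\cdot u|\le\alpha^{11}|u|$ for every $i$. Using (\ref{eq-ysize}) and
$|u|\le\sqrt{2/\alpha}\,|\tilde u|$, we obtain
\[
  |g_i\cdot\tilde u|\ \le\ \alpha^{11}|\tilde u|+\alpha^{11}|u|
  +2\alpha^{12}(|u|+|\tilde u|)\ \le\ \alpha^{10}|\tilde u| .
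\]
This holds on a subspace of codimension at most $r$ in $V$. Form the matrix
whose $Z$ rows are the projections on $V$ of the listed gradients. Its singular
values are at most $\sqrt s$, and all but $r$ of them are at most
$\sqrt s\,\alpha^{10}$. Their product is the product of the successive
distances, which is at least $\alpha^{4Z}$. As $\sqrt s\le1/\alpha$, we have
$10(Z-r)\le5Z$. So $r\ge Z/2\ge d/2160$, and the trial is retained.
\end{proof}

\subsection{Passes and sweeps}\label{sub-pass}

Suppose that at some moment in a pass, $r$ normals are being kept. Each has at
least doubled $\det\bar N$. The determinant of a positive definite matrix is at
most the product of the determinants of its diagonal blocks. Applying this to
the blocks given by $\Pi$ and $I-\Pi$, and using (\ref{eq-ysize}), we get
\[
  2^r\ \le\ \det(\bar N/\alpha)\ \le\ (1+4r\alpha^{-23})^s\,e^{4\alpha r}.
\]
Hence $r=O(s\log(s/\alpha))=O(sL)$. A pass therefore retains $O(sL/d)$ trials,
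and performs $\poly$ trials in all.

By Lemma~\ref{lem-trial}, when the pass stops, $H-N$ has at most $d-1$ positive
eigenvalues, except with negligible probability. Let $M'$ be the new value of
$M$. By (\ref{eq-alpha}), $\alpha^{-22}\le\alpha\rho^2$, so
$N\preceq\alpha\rho^2M'$. It follows that at most $d-1$ eigenvalues of
$(\rho^2M')^{-1}H$ exceed $\alpha$. The next pass uses $d-1$ for $s$ and
$\alpha^{1/24}$ for $\alpha$, so this is exactly assumption (\ref{eq-hyp}) for
that pass. For the first pass of a sweep, (\ref{eq-hyp}) is trivially true.

Each pass replaces $s$ by at most $s^2/(nk)$. After $j$ passes,
$s\le nk^{-(2^j-1)}$, which is less than one when $j=J$. At the end of a sweep,
then, $H\preceq\alpha_*\rho^2M$, which justifies the new value of $\rho$. A
sweep reduces $\log\rho$ by a fraction of order $24^{-J}$, and initially
$\log\rho=O(L)$. Since $24<2^5$, the total number of passes is
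\begin{equation}\label{eq-D}
  D\ =\ O(J\,24^J\log L)\ =\ O(\beta^{-5}\log L).
\end{equation}

At the end, $F(u)^2\le u^THu\le Q^2u^TMu$. There are $O(DnL)=\poly$ normals,
so (\ref{eq-normal}) gives $u^TMu\le\poly\cdot F(u)^2$. Putting $u=Tx$ gives
(\ref{eq-round}), as required.

\section{Memory, time, and precision}\label{sec-cost}

Since $R$ is replaced by at most $\sqrt R$ in a recursive call, there are
$O(\log L)$ levels of recursion.

\paragraph{Records.}
A retained trial stores a base point of $s$ coordinates, and an address, in
$O(sP)$ bits. A pass retains $O(sL/d)$ trials, and $d>s^2/(nk)$, so these take
$O(nkLP)$ bits. This is the reason for working in the random subspace given by
$\Gamma$: as $s$ falls, base points become cheaper, and we can afford more of
them. The indexes of the $O(sL)$ normals fit within the same bound. A call of
\textsc{Round} thus stores $O(DnkLP)$ bits.

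\paragraph{Recomputation.}
An entry of $T$ needs $\poly$ entries of $M$. Each of these is a sum over
$\poly$ normals. A normal is recomputed from its record, from the tape, from
the matrix $T$ in force at the start of the pass that found it, and from $n+1$
values of $F$. It does not depend on other normals from the same pass. Nor does
it require $w$, or any call of \textsc{Sample}, since the base point is stored.
By induction, after $t$ passes an entry of $T$ costs $\poly^{\,t+1}$ steps and
membership tests, and $O((t+1)nP)$ bits of scratch space. The determinants of
$N$ are found in the same way.

\paragraph{Totals.}
One call of \textsc{Sample} makes $\poly$ recursive calls, counting those
repeated to recompute $\Sigma$. Each membership test made by a recursive call
costs $\poly^{\,D+1}$ steps and tests at the calling level. The walks take
$(nPQ)^{O(1)}=(nP)^{O(D)}$ steps, each with this same overhead. If $\mathcal
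T(R)$ bounds the number of steps, we therefore have
\[
  \mathcal T(R)\ \le\ (nP)^{O(D)}\,\mathcal T(\sqrt R),\qquad
  \mathcal T(R)\le(nP)^{O(D)}\ \mbox{ for }R\le Q .
\]
With (\ref{eq-D}), this gives $\mathcal T(R)\le(nL)^{O(\beta^{-5}\log^2L)}$.
At any moment, each level of the recursion holds one set of records and
$O(DnP)$ bits of scratch space. Memory therefore adds over the levels, to a
total of $O(DnkLP\log L)=n^{1+\beta}L^{O(1)}$ bits. We stop any call that
exceeds its bounds, which happens with negligible probability, so the bounds
hold on every run.

\paragraph{Precision.}
The original membership test is exact. Within one level, all points, radii,
slacks, and linear maps used have sizes bounded by $2^{O(L)}$, as do the
reciprocals of the radii and slacks. A test with tolerance $e$ therefore gives
values of $F$, $\phi$, and $\Psi$ with error at most $2^{O(L)}(e+2^{-P})$. By
convexity, an error $e'$ in $\Psi$ gives a test for its level set, centred at
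the current point, with tolerance $O(e'/\alpha^{74})$. The set in step~2 of a
trial is treated similarly. So each level loses $O(L)$ bits, and $O(L\log L)$
are lost in all, which is less than $P/2$.

Each elementary failure that I have called negligible has probability at most
$2^{-P/100}$. The logarithm of the total number of steps is $O(L^7\log c_1)$,
since $1/\beta\le L$. For large $c_1$ this is below $P/200$. Addresses
therefore fit in $P$ bits, and the probability of any failure during the run is
at most $2^{-P/200}<\epsilon$. This completes the proof of
Theorem~\ref{thm-main}.

\section{Volumes and densities}\label{sec-dens}

To estimate the volume of $S$, we use the sets $S\cap2^{i/n}B$, for
$i=0,\ldots,\lceil n\log_2R\rceil$, as in Dyer, Frieze, and Kannan (1991).
Successive volumes have ratios between one and two. Each ratio can be estimated
to relative error $O(\epsilon/(nL))$, with the required confidence, from
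$(nL/\epsilon)^{O(1)}$ points. We draw these one at a time by
Theorem~\ref{thm-main}, with error $(\epsilon/(nL))^{O(1)}$, which changes $L$
only by a constant factor. Only counts and a running product are stored. This
proves Theorem~\ref{thm-dens}(a).

For part (b), let $y_j=2^{-j}$, and consider the slices
$K_j=\{x\in RB:f(x)\ge y_j\}$, for $j=1,\ldots,j_*$, where
$j_*=\lceil n\log_2R+\log_2(20/\epsilon)\rceil$. They are convex, and all
contain $B$. The region $RB\setminus K_{j_*}$ has probability at most
$2y_{j_*}R^n\le\epsilon/10$. Since $\sup f\le2$, the function
$h=\sum_jy_j\mathbf 1_{K_j}$ satisfies $h/2\le f\le4h$ on $K_{j_*}$.

Estimate the $O(nL)$ volumes of the $K_j$ by part (a), with
$\epsilon/(100j_*)$ in place of $\epsilon$, and store them in floating point.
Choose $j$ with probability proportional to $y_j$ times the estimated volume,
draw $x$ uniformly from $K_j$, and accept it with probability $f(x)/(4h(x))$,
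which is at least $1/8$. This last decision takes one test of $f$ against a
random height. With exact draws, an accepted point has density proportional to
$f\mathbf 1_{K_{j_*}}$, within a factor $1\pm\epsilon/50$. We make
$O(\log(1/\epsilon))$ attempts. Moving a uniform point of $K_j$ by a distance
$e$ changes its membership in a given convex set with probability $O(ne)$,
since $K_j\supset B$. Sampling with error $(\epsilon/(nL))^{O(1)}$ is therefore
enough to keep the total error below $\epsilon$. This proves part (b).

\section{Discussion}\label{sec-disc}

Figure~\ref{fig-table} compares the result with the two earlier kinds of
guarantee. For a convex slice given by a repeatable black box, and with a
re-readable random tape, limiting memory to a few vectors' worth does not force
the time to grow as a power of the ratio of scales. In this sense the hope
expressed by Neal (2000) is justified, even for slices with no smoothness and
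no resemblance to an ellipsoid.

\begin{figure}[ht]
\centering
\begin{tabular}{lcc}\hline\\[-10pt]
 & \emph{Dense preconditioner} & \emph{Membership tests}\\[2pt]\hline\\[-9pt]
Hit-and-run, warm start & None & $n^2R^2$\\[3pt]
Reflected dynamics, warm start & None & $n^2R$\\[3pt]
Rounding, then sampling & Stored, in $n^2$ numbers & $n^3$\\[3pt]
This paper & Recomputed from $nL^{O(1)}$ bits & $\exp(O(\log^8(nL)))$\\[3pt]
\hline
\end{tabular}
\caption{Guarantees for a convex set with $B\subset S\subset RB$. Powers of $L$
are omitted in the first three rows.}\label{fig-table}
\end{figure}

The procedure is far from being a practical conjugate gradient method, however.
Its time is not polynomial, because every layer of recomputation multiplies the
cost by a polynomial, and there are more than a constant number of layers. I
have not tried to make the exponents small, and tuning them would not change
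this. The output is only approximately uniform, so unlike a crumb update, the
procedure does not satisfy detailed balance exactly, and nothing is claimed for
slices that are not convex.

Two features of the model are essential to the proof. The black box must give
repeatable answers, since it is being used as a store. The random tape must be
available for reading again, since the offsets are not stored. The comparison
in Lemma~\ref{lem-base} uses the joint distribution of as many as $n$ offsets,
so I do not see how to replace the tape by a short seed without an assumption
about pseudo-random generators.

It may be that a single layer is useful by itself. Lemma~\ref{lem-base} shows
that, with constant probability, one stored point gives access to a number of
independent normals proportional to the number of thin directions, however
large that is. A preconditioner of low rank spends a whole vector on each such
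direction. Whether this saving can be had at a tolerable cost in time, for
slices with more structure than I have assumed, remains to be seen.

\section*{References}

\begin{description}\itemsep1pt

\item Applegate, D.\ and Kannan, R.\ (1991) ``Sampling and integration of near
log-concave functions'', \emph{Proceedings of the 23rd ACM Symposium on Theory
of Computing}, pp.~156--163.

\item Blanchard, M.\ (2024) ``Gradient descent is Pareto-optimal in the oracle
complexity and memory tradeoff for feasibility problems'', \emph{Proceedings of
the 65th IEEE Symposium on Foundations of Computer Science}.

\item Blanchard, M., Zhang, J., and Jaillet, P.\ (2023) ``Memory-constrained
algorithms for convex optimization'', \emph{Advances in Neural Information
Processing Systems 36}.

\item Derezi\'nski, M., Warmuth, M.~K., and Hsu, D.\ (2019) ``Correcting the
bias in least squares regression with volume-rescaled sampling'',
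\emph{Proceedings of the 22nd International Conference on Artificial
Intelligence and Statistics}.

\item Dyer, M., Frieze, A., and Kannan, R.\ (1991) ``A random polynomial-time
algorithm for approximating the volume of convex bodies'', \emph{Journal of the
ACM}, vol.~38, pp.~1--17.

\item Hird, M.\ and Livingstone, S.\ (2026) ``High-dimensional adaptive MCMC
with reduced computational complexity'', arXiv:2604.09286.

\item Hough, J.~B., Krishnapur, M., Peres, Y., and Vir\'ag, B.\ (2006)
``Determinantal processes and independence'', \emph{Probability Surveys},
vol.~3, pp.~206--229.

\item John, F.\ (1948) ``Extremum problems with inequalities as subsidiary
conditions'', in \emph{Studies and Essays Presented to R.~Courant},
pp.~187--204, New York: Interscience.

\item Kannan, R., Lov\'asz, L., and Simonovits, M.\ (1995) ``Isoperimetric
problems for convex bodies and a localization lemma'', \emph{Discrete and
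Computational Geometry}, vol.~13, pp.~541--559.

\item Lee, Y.~T., Sidford, A., and Vempala, S.~S.\ (2018) ``Efficient convex
optimization with membership oracles'', \emph{Proceedings of the 31st
Conference on Learning Theory}.

\item Liu, Y.~P., Peng, R., Stepin, A., and Tang, C.\ (2026) ``Near-optimal
oracle bounds for isotropic rounding'', arXiv:2610.06706.

\item Lov\'asz, L.\ and Vempala, S.\ (2006) ``Hit-and-run from a corner'',
\emph{SIAM Journal on Computing}, vol.~35, pp.~985--1005.

\item Marsden, A., Sharan, V., Sidford, A., and Valiant, G.\ (2022) ``Efficient
convex optimization requires superlinear memory'', \emph{Proceedings of the
35th Conference on Learning Theory}.

\item Menart, M., Nikolov, A., and Shamir, O.\ (2026) ``Stronger memory-query
tradeoffs for convex optimization: The limitations of subquadratic memory'',
arXiv:2607.24827.

\item Neal, R.~M.\ (2000) ``Slice sampling'', Technical Report No.~2005,
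Department of Statistics, University of Toronto, arXiv:physics/0009028. Revised
version in \emph{Annals of Statistics}, vol.~31 (2003), pp.~705--767.

\item Parker, A.\ and Fox, C.\ (2012) ``Sampling Gaussian distributions in
Krylov spaces with conjugate gradients'', \emph{SIAM Journal on Scientific
Computing}, vol.~34, pp.~B312--B334.

\item Patel, N.~R., Smith, R.~L., and Zabinsky, Z.~B.\ (1988) ``Pure adaptive
search in Monte Carlo optimization'', \emph{Mathematical Programming}, vol.~43,
pp.~317--328.

\item Sankar, A., Spielman, D.~A., and Teng, S.-H.\ (2006) ``Smoothed analysis
of the condition numbers and growth factors of matrices'', \emph{SIAM Journal
on Matrix Analysis and Applications}, vol.~28, pp.~446--476.

\item Thompson, M.~B.\ and Neal, R.~M.\ (2010a) ``Covariance-adaptive slice
sampling'', arXiv:1003.3201.

\item Thompson, M.~B.\ and Neal, R.~M.\ (2010b) ``Slice sampling with adaptive
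multivariate steps: The shrinking-rank method'', arXiv:1011.4722.

\item Wiedemann, D.~H.\ (1986) ``Solving sparse linear equations over finite
fields'', \emph{IEEE Transactions on Information Theory}, vol.~32, pp.~54--62.

\item Woodworth, B.\ and Srebro, N.\ (2019) ``Open problem: The oracle
complexity of convex optimization with limited memory'', \emph{Proceedings of
the 32nd Conference on Learning Theory}.

\item Yu, J.\ and Blanchard, M.\ (2026) ``Exponential memory/query-complexity
tradeoffs in high-accuracy feasibility problems'', arXiv:2611.29320.

\end{description}

\end{document}
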